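\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\bar F}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{Limit laws and the exact detection threshold of the packing test under heavy-tailed alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M_n$ be the largest absolute inner product among $n$ independent points of the unit sphere of $\mathbb R^p$, each obtained by normalizing a vector of i.i.d.\ regularly varying entries with index $\alpha\in(0,2)$. Jiang and Pham proved that $M_n\to1$ when $p=o(n^2)$, deduced that the packing test of uniformity is then consistent, and asked for the limiting distribution. We find this distribution for every such entry law and all growth rates with $\log n=o(p)$. No symmetry, centering or tail balance is assumed. There are four phases: a Weibull law for $p\ll n^2$, an explicit law on $(0,1)$ for $p\asymp n^2$, and, for $p\gg n^2$, either a Fr\'echet law or a law determined by the two vectors of smallest norm. For symmetric power-law entries the packing test is consistent exactly when $p=o(n^{4/(2-\alpha)}\log n)$, and we compute its power at this threshold. A non-zero mean leaves the threshold unchanged if $\alpha<4/3$ and removes it if $\alpha>4/3$. Finally, a two-sided packing test is consistent with no upper restriction on $p$, provided that $\alpha\ne4/3$ or the entries are centered.
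\end{abstract}
\tableofcontents

\section{Introduction}

A basic question about directional data is whether they have any preferred direction at all. Given i.i.d.\ points $\bm X_1,\dots,\bm X_n$ on the unit sphere $\mathbb S^{p-1}\subset\mathbb R^p$, one tests
\[
H_0:\ \bm X_1\sim\mathrm{Unif}(\mathbb S^{p-1}).
\]
When $p$ grows with $n$, the three best known procedures are built from the inner products $\rho_{ij}=\bm X_i^\top\bm X_j$.
\begin{enumerate}
\item The \emph{Rayleigh test} \cite{CPV1} uses $\sum_{i<j}\rho_{ij}$.
\item The \emph{Bingham test} \cite{CPV2} uses $\sum_{i<j}(\rho_{ij}^2-1/p)$.
\item The \emph{packing test} \cite{CFJ} uses
\begin{equation}\label{packing}
P_n=pM_n^2-4\log n+\log\log n,\qquad M_n=\max_{1\le i<j\le n}|\rho_{ij}|.
\end{equation}
\end{enumerate}
If $H_0$ holds and $p/(\log n)^2\to\infty$, then $\PP(P_n\le x)\to G(x)=\exp(-(8\pi)^{-1/2}e^{-x/2})$; see \cite{CJ,CFJ}. The packing test of level $\beta$ rejects when $P_n>q_\beta$, where $G(q_\beta)=1-\beta$.

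Jiang and Pham \cite{JP} compared these tests under $\alpha$-spherical alternatives, which are projections onto the sphere of vectors with i.i.d.\ regularly varying entries of index $\alpha\in(0,2)$. For symmetric entries and $p$ proportional to $n$, they showed that the first two tests are inconsistent. Their main result on the third test \cite[Theorem 3]{JP}, in the form in which it is proved there, is
\begin{equation}\label{JPthm}
M_n\to1\ \text{in probability}\qquad\text{if } p\to\infty \text{ and } p=o(n^2).
\end{equation}
The proof is a birthday argument: two points are each dominated by a single coordinate, and it is the same coordinate. They left open the limiting distribution of $M_n$, and with it the calculation of the asymptotic power.

Several other works come close to this problem. Pham \cite{Pham} found the detection thresholds of the packing test under Fisher--von Mises--Langevin and Watson alternatives. A different test that detects $\alpha$-spherical laws is given in \cite{JP2}. The statistic $M_n$ is also the largest off-diagonal entry, in absolute value, of an uncentered sample correlation matrix, with the usual roles of $n$ and $p$ exchanged. In that setting Gumbel limits are known under moment conditions \cite{Jiang04,HMY}. With infinite variance, a single sample correlation is studied in \cite{DR,CDS}, the spectrum in \cite{HY}, and the sum $\sum\rho_{ij}^2$ in \cite{CPW,HHS}. In particular, Heiny, Hu and Seo \cite{HHS} show, for symmetric entries and $p\asymp n^2$, that this sum has a limit built from the atoms of a Poisson process. Our Theorem \ref{critical} is the counterpart of their result for the maximum. For finite variance and $p\asymp n$, Li, Lin, Liu, Xie and Zhao \cite{LLLXZ} show that collisions of large entries in a common coordinate produce Poisson limits for outlying eigenvalues. To our knowledge, none of these papers gives the law of $M_n$ for $\alpha<2$, or the range of dimensions in which the packing test detects these alternatives.

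We answer both questions. Our contributions are the following.

(i) In the range $p=o(n^2)$ of \eqref{JPthm}, we obtain the exact rate at which $M_n$ approaches $1$ and a Weibull limit. The only growth condition added is $\log n=o(p)$, and it cannot be weakened. We also show that $p=o(n^2)$ is necessary for \eqref{JPthm}.

(ii) We obtain the limit laws for all larger dimensions, without any symmetry or centering. Asymmetry can create a phase in which collisions play no role and the maximum comes from the two shortest vectors.

(iii) For power-law tails we compute the asymptotic power. Consistency extends far beyond $p=o(n^2)$. For Cauchy entries it holds exactly when $p=o(n^4\log n)$, and for $t_{1.5}$ entries exactly when $p=o(n^8\log n)$.

(iv) We modify the rejection region, at no asymptotic cost in size, so that the upper restriction on $p$ disappears. The only case requiring a further condition is $\alpha=4/3$ with non-zero mean.

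Section \ref{sec-main} describes the model and states the limit laws. Section \ref{sec-power} treats the power, and Section \ref{sec-disc} contains some remarks. The theorems are proved in Section \ref{sec-proofs}, using lemmas that are proved in Section \ref{sec-tech}.

\section{Models and main results}\label{sec-main}

\subsection{Heavy-tailed alternatives}

Let $\xi$ be a real random variable with $\PP(\xi=0)=0$ and
\begin{equation}\label{RV}
\F(x):=\PP(|\xi|>x)=x^{-\alpha}L(x),\qquad 0<\alpha<2,
\end{equation}
where $L$ is slowly varying at infinity. When $\alpha>1$ we write $m=\EE\xi$.

\begin{definition}[\cite{JP}]
Let $\xi_{ik}$ be independent copies of $\xi$, and put $\bm\xi_i=(\xi_{i1},\dots,\xi_{ip})$ and $V_i=\|\bm\xi_i\|_2$. The law of $\bm X_i=(X_{i1},\dots,X_{ip})=\bm\xi_i/V_i$ is called an $\alpha$-spherical distribution.
\end{definition}

Unless $H_0$ is mentioned, the data follow this model and
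\begin{equation}\label{growth}
n\to\infty,\qquad \log n=o(p).
\end{equation}
The results hold along any sequence of pairs $(n,p)$ satisfying their hypotheses. Set
\[
a(u)=\inf\{x\ge0:\F(x)\le 1/u\},\qquad a_p=a(p),\qquad
\kappa=\frac1{\Gamma(1+\alpha/2)\Gamma(1-\alpha/2)}.
\]
The function $a$ is regularly varying with index $1/\alpha$, and $u\F(a(u))\to1$. The constants become explicit under the power-law condition
\begin{equation}\label{pareto}
\F(x)\sim Ax^{-\alpha},\qquad 0<A<\infty,
\end{equation}
which is assumed only where stated.

\subsection{Dimensions up to the order $n^2$}

Let $\Theta_n=\arccos M_n$ be the smallest angle between the lines spanned by the data.

\begin{thm}\label{weibull}
Suppose $p=o(n^2)$ and put $\theta_n=a(p)/a(n\sqrt p)$. Then $\theta_n\to0$ and, for every $x>0$,
\[
\PP(\Theta_n>x\theta_n)\to\exp\left(-\frac{x^{2\alpha}}{2\,\Gamma(1-\alpha/2)^2\,\Gamma(1+\alpha)}\right).
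\]
\end{thm}

Under \eqref{pareto}, $1-M_n$ therefore has exact order $(p/n^2)^{1/\alpha}$. Applying the theorem to the first $\min(n,p)$ points recovers \eqref{JPthm} in full. For the limit law itself, \eqref{growth} is the weakest growth condition that works for the whole class \eqref{RV}. Indeed, if $\log n\ge cp$ and $\PP(\xi=1)>e^{-c}$, then with probability tending to one two of the $\bm\xi_i$ equal $(1,\dots,1)$, and so $\Theta_n=0$.

\begin{thm}\label{critical}
Suppose $n^2/p\to\lambda\in(0,\infty)$. Then $\PP(M_n\le t)\to e^{-\lambda\Lambda(t)/2}$ for $0<t<1$, where
\[
\Lambda(t)=\alpha\kappa^2\int_t^1\Big(\frac{y^2}{t^2}-1\Big)^{\alpha/2}\Big(\frac1{y^2}-1\Big)^{\alpha/2-1}\frac{dy}{y^3}.
\]
\end{thm}

The limit is a continuous law on $(0,1)$. Since $M_n$ increases when points are added, it follows that $M_n\to1$ in probability only if $p=o(n^2)$.

\subsection{Dimensions beyond $n^2$}

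Here two scales compete. Let $\tilde\xi=a_p^{-1}\xi\one_{\{|\xi|\le a_p\}}$, let $\zeta$ be the product of two independent copies of $\tilde\xi$, and put $H(t)=p\,\PP(|\zeta|>t)$. The scale of the largest collision is
\begin{equation}\label{tn}
t_n=\inf\{t>0:\ \kappa^2n^2H(t)\le2\}.
\end{equation}
The second scale, $d_n$, is the total mean of the small products divided by the smallest squared norm:
\begin{equation}\label{dn}
c_n=p\,\EE\big[\zeta;\,|\zeta|\le t_n\big],\qquad v_n=\inf\{v:\PP(V_1^2\le v)\ge1/n\},\qquad d_n=\frac{|c_n|a_p^2}{v_n}.
\end{equation}
Let $Z$ have the Fr\'echet law $\PP(Z\le x)=\exp(-x^{-\alpha})$, $x>0$, and let $E_1,E_2$ be independent standard exponential variables.

\begin{thm}\label{frechet}
Suppose $p/n^2\to\infty$.

{\rm(i)} If $d_n/t_n\to d\in[0,\infty)$, then $M_n/t_n\tod\max(Z,d)$.

{\rm(ii)} If $d_n/t_n\to\infty$, then
\[
\frac{2\alpha\log n}{2-\alpha}\Big(\frac{M_n}{d_n}-1\Big)\tod-\log\big(E_1(E_1+E_2)\big).
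\]
\end{thm}

Every sequence satisfying \eqref{growth} has a subsequence covered by one of Theorems \ref{weibull}--\ref{frechet}. The next result evaluates the two scales.

\begin{prop}\label{scales}
Suppose $p/n^2\to\infty$.

{\rm(a)} We have $d_n=o(t_n)$ in each of these cases: $\xi$ is symmetric; $\alpha<1$; $\alpha>1$ and $m=0$; $\alpha=1$ and $\log p=O(\log n)$. For $\alpha=1$ we always have $d_n\le p^{-1+o(1)}$.

{\rm(b)} If $\alpha>1$ and $m\neq0$, then $d_n=(1+o(1))\,m^2p/v_n+o(t_n)$.

{\rm(c)} Under \eqref{pareto},
\[
t_n\sim\Big(\frac{\kappa^2n^2}{2p}\log\frac p{n^2}\Big)^{1/\alpha},\qquad
\frac p{v_n}\sim\frac{2-\alpha}{\alpha\,(A\,\Gamma(2-\alpha/2))^{2/\alpha}}\Big(\frac p{\log n}\Big)^{1-2/\alpha}.
\]
\end{prop}

For example, under \eqref{pareto} with $\alpha>1$ and $m\ne0$, all four phases occur. The transitions are at $p\asymp n^2$ and at $p\asymp n^{2/(\alpha-1)}\log n$.

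\section{Asymptotic power and power enhancement}\label{sec-power}

\subsection{The detection threshold}

The packing test compares $M_n$ with $(1+o(1))r_n$, where $r_n=2\sqrt{(\log n)/p}$. It can thus be consistent even when $M_n\to0$. The effect of the mean on this scale is measured by
\[
\Delta=\begin{cases}
0,&\text{if }\alpha<4/3\text{ or }m=0,\\[2pt]
\tfrac14m^2\,(A\,\Gamma(4/3))^{-3/2},&\text{if }\alpha=4/3\text{ and \eqref{pareto} holds},\\[2pt]
\infty,&\text{if }\alpha>4/3\text{ and }m\ne0.
\end{cases}
\]

\begin{thm}\label{power}
Assume \eqref{pareto} and fix $\beta\in(0,1)$.

{\rm(i)} If $\Delta>1$, then $\PP(P_n>q_\beta)\to1$.

{\rm(ii)} If $\Delta<1$ and $p/(n^{4/(2-\alpha)}\log n)\to\gamma\in[0,\infty]$, then
\[
\PP(P_n>q_\beta)\to1-\exp\Big(-\frac{\alpha\kappa^2}{2^\alpha(2-\alpha)}\,\gamma^{\alpha/2-1}\Big),
\]
where the limit is read as $1$ for $\gamma=0$ and as $0$ for $\gamma=\infty$. In particular, for $\Delta<1$ the packing test is consistent if and only if $p=o(n^{4/(2-\alpha)}\log n)$.
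\end{thm}

The limiting power does not depend on the level. For Cauchy entries and $p\sim\gamma n^4\log n$ it equals $1-\exp(-2/(\pi^2\sqrt\gamma))$.

\subsection{A two-sided packing test}

Beyond the threshold the power tends to zero, because $M_n$ is much \emph{smaller} than it would be for uniform points. This can itself be detected. Following the power enhancement principle of \cite{FLY}, we add a rejection region whose null probability vanishes:
\[
\phi_n=\one\big\{P_n>q_\beta\ \text{ or }\ P_n<-\sqrt{\log n}\big\}.
\]
If $p/(\log n)^2\to\infty$, the null limit $G$ shows that $\phi_n$ has asymptotic size $\beta$. Against any alternative its power is at least that of the packing test.

\begin{thm}\label{twosided}
Assume \eqref{RV} and \eqref{growth}. If $\alpha\ne4/3$ or $m=0$, then $\PP(\phi_n=1)\to1$. The same holds for $\alpha=4/3$ under \eqref{pareto}, provided that $\Delta\neq1$.
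\end{thm}

\section{Discussion}\label{sec-disc}

The results separate two questions that \eqref{JPthm} answers together. Nearly collinear pairs exist with high probability exactly when $p=o(n^2)$. The packing test only needs an inner product larger than $r_n$, and for power-law tails collisions supply one up to $p\asymp n^{4/(2-\alpha)}\log n$. This threshold belongs to the one-sided test; by Theorem \ref{twosided} it is not a barrier for the testing problem.

Two boundary cases remain. When $\alpha=4/3$ and $d_n/r_n\to1$, Theorem \ref{frechet} still gives the law of $M_n$, but the power depends on a finer expansion of $d_n$, which we have not carried out. When $n$ is exponentially large in $p$, the example after Theorem \ref{weibull} shows that the answer is no longer determined by the tail of $\xi$. It would be interesting to describe that range for entries with a smooth density.

\section{Proofs of the main results}\label{sec-proofs}

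Positive constants $c,C$ may depend on the law of $\xi$ and on parameters that have been fixed, but not on $n$ or $p$. Inequalities are meant for large $n$. By \eqref{growth}, $e^{-cp}=o((np)^{-K})$ for every $K$.

We use standard facts on regular variation from \cite{BGT}. For $0<r<\alpha<q$, Potter's bounds and the monotonicity of $\F$ give
\begin{equation}\label{potter}
\F(sx)\le Cs^{-q}\F(x)\quad(0<s\le1,\ x>0),\qquad \F(sx)\le Cs^{-r}\F(x)\quad(s,x\ge1).
\end{equation}
Integrating these bounds gives, for $x\geq1$,
\begin{equation}\label{karamata}
\EE\min(|\xi|/x,1)^q\le C\F(x),\qquad\text{and}\qquad \EE[|\xi|;|\xi|>x]\le Cx\F(x)\ \text{ if }\alpha>1.
\end{equation}

\subsection{Proof of Theorem \ref{weibull}}

Put $b_n=a(n\sqrt p)$. Since $n\sqrt p/p\to\infty$, we have $\theta_n=a_p/b_n\to0$. Moreover, by \eqref{potter} with $q=2$,
\begin{equation}\label{bn}
\F(b_n)\sim\frac1{n\sqrt p},\qquad \frac{n^2}p\sim\Big(\frac{\F(a_p)}{\F(b_n)}\Big)^2\le C\theta_n^{-4}.
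\end{equation}
We first count pairs lying near a common coordinate axis. We then show that all small angles arise in this way.

\medskip
\emph{Step 1: Pairs near a common axis.} Let $\sigma_{ik}=(1-X_{ik}^2)^{1/2}$ and
\[
A_{ij}(x)=\bigcup_{k=1}^p\{\sigma_{ik}^2+\sigma_{jk}^2<x^2\theta_n^2\}.
\]
If $N$ is the norm of $(\xi_{12},\dots,\xi_{1p})$, then $\sigma_{11}<u\theta_n$ means $|\xi_{11}|>N(1-u^2\theta_n^2)^{1/2}/(u\theta_n)$. By Lemma \ref{norms}(c) and \eqref{bn},
\[
n\sqrt p\;\PP(\sigma_{11}<u\theta_n)\to\kappa u^\alpha\qquad(u>0).
\]
For each $i$, at most one $k$ satisfies $\sigma_{ik}^2<1/2$. So the union is disjoint for large $n$, and
\[
\frac{n^2}2\PP(A_{12}(x))\to\frac{\kappa^2}2\iint_{u,v>0,\ u^2+v^2<x^2}d(u^\alpha)\,d(v^\alpha)
=\frac{\kappa^2\,\Gamma(1+\alpha/2)^2}{2\,\Gamma(1+\alpha)}x^{2\alpha}=:\ell(x).
\]
For the same reason, $\PP(A_{12}(x)\cap A_{13}(x))\le p\,\PP(\sigma_{11}<x\theta_n)^3=O(n^{-3}p^{-1/2})$. Lemma \ref{poisson} yields
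\begin{equation}\label{axis}
\PP\Big(\bigcup_{i<j}A_{ij}(x)\Big)\to1-e^{-\ell(x)}.
\end{equation}

\emph{Step 2: A small angle forces a large coordinate.} Fix $x$, and let $\theta=x\theta_n$ and $\mathcal E=\{|\rho_{12}|\ge\cos\theta\}$. On $\mathcal E$,
\begin{equation}\label{close}
\sum_k(|X_{1k}|-|X_{2k}|)^2\le2-2\cos\theta\le\theta^2.
\end{equation}
Define $D_\pm=\big(\sum_k(|\xi_{1k}|-|\xi_{2k}|)_\pm^2\big)^{1/2}$ and $D=\min(D_+,D_-)$. If $V_1\le V_2$, then $|X_{1k}|-|X_{2k}|\ge(|\xi_{1k}|-|\xi_{2k}|)/V_1$, so \eqref{close} gives $D_+\le\theta V_1$. The other case is symmetric. Hence
\begin{equation}\label{bignorm}
\min(V_1,V_2)\ge D/\theta\qquad\text{on }\mathcal E.
\end{equation}
For a fixed large $R$ and all $y\ge1$, we have $\PP(|\xi_{11}|-|\xi_{21}|>y)\ge\PP(|\xi|\le R)\F(y+R)\ge c\F(y)$. So parts (a) and (b) of Lemma \ref{norms} apply to $D_+$ and $D_-$.

Let $\mathcal E_0=\mathcal E\cap\{\max_k|X_{1k}|\le\delta\}$, with $\delta\in(0,1)$ small and fixed. We bound its probability in two ways. On $\mathcal E_0$ the products $|X_{1k}X_{2k}|$ are at most $\delta$ and their sum exceeds $1/2$. Thus $\PP(\mathcal E_0)\le Cp^{-4}$ by Lemma \ref{small}(a). Also, by \eqref{bignorm} and Lemmas \ref{norms}(a) and \ref{small}(b),
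\[
\PP(\mathcal E_0)\le\PP(D<a_p\theta^{1/2})+\PP\big(V_1\ge a_p\theta^{-1/2},\ \max_k|X_{1k}|\le\delta\big)\le C\theta^8+2e^{-cp}.
\]
The geometric mean of the two bounds and \eqref{bn} give
\[
\PP(\mathcal E_0)\le Cp^{-2}\theta_n^4+Ce^{-cp}=o(n^{-2}).
\]

\emph{Step 3: The remaining coordinates are nearly orthogonal.} Let $D^{(k)}$ and $\rho^{(k)}$ be defined as $D$ and $\rho_{12}$, after deleting coordinate $k$ from $\bm\xi_1$ and $\bm\xi_2$. They are independent of $(\xi_{1k},\xi_{2k})$. Put
\[
\mathcal F_k=\big\{\min(|\xi_{1k}|,|\xi_{2k}|)>\delta D^{(k)}/(2\theta)\big\}.
\]
Fix $\ve\in(0,1)$. By Lemma \ref{norms}(b), Lemma \ref{small}(c) and \eqref{bn},
\begin{align*}
\PP(\mathcal F_k,\ |\rho^{(k)}|>\ve)&=\EE\Big[\F\big(\delta D^{(k)}/(2\theta)\big)^2;\ |\rho^{(k)}|>\ve\Big]\\
&\le C\F(b_n)^2\,\PP(|\rho^{(k)}|>\ve)^{1/2}+2e^{-cp}=o(n^{-2}p^{-1}).
\end{align*}
Therefore $\mathcal B=\mathcal E_0\cup\bigcup_k(\mathcal F_k\cap\{|\rho^{(k)}|>\ve\})$ has probability $o(n^{-2})$.

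\medskip
\emph{Step 4: Comparison.} Write $z_k=\sigma_{1k}^2+\sigma_{2k}^2$. For every $k$,
\[
\rho_{12}=X_{1k}X_{2k}+\sigma_{1k}\sigma_{2k}\rho^{(k)},\qquad
\sqrt{(1-z_k)_+}\le|X_{1k}X_{2k}|\le1-\frac{z_k}2,\qquad \sigma_{1k}\sigma_{2k}\le\frac{z_k}2.
\]
On $\mathcal E\setminus\mathcal B$, some $k$ has $|X_{1k}|>\delta$, and then $|X_{2k}|>\delta/2$ by \eqref{close}. Since $D\ge D^{(k)}$, \eqref{bignorm} shows that $\mathcal F_k$ occurs, so $|\rho^{(k)}|\le\ve$. Thus $1-\theta^2/2<|\rho_{12}|\le1-(1-\ve)z_k/2$, that is, $z_k<\theta^2/(1-\ve)$.

Conversely, suppose $z_k<\theta^2/(1+2\ve)$ for some $k$. For $i=1,2$, the norm of $\bm\xi_i$ without its $k$th coordinate is $\sigma_{ik}V_i$, and it is at least $D^{(k)}$. Hence $|\xi_{ik}|>V_i/2\ge D^{(k)}/(2\theta)$, and $\mathcal F_k$ occurs. Outside $\mathcal B$ we get $|\rho_{12}|\ge\sqrt{1-z_k}-\ve z_k/2\ge\cos\theta$ for large $n$. We have shown that
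\[
A_{12}\big(x/\sqrt{1+2\ve}\big)\setminus\mathcal B\ \subset\ \mathcal E\ \subset\ A_{12}\big(x/\sqrt{1-\ve}\big)\cup\mathcal B.
\]
Take the union over all pairs, apply \eqref{axis}, and let $\ve\downarrow0$. This gives $\PP(\Theta_n\le x\theta_n)\to1-e^{-\ell(x)}$, which is the assertion. \qed

\subsection{Proof of Theorem \ref{critical}}

By Lemma \ref{small}(c) and $n^2=O(p)$,
\[
M_n-\max_{i<j}\max_k|X_{ik}X_{jk}|\to0\quad\text{in probability}.
\]
Lemma \ref{norms}(c) gives
\[
p\,\PP(|X_{11}|>y)\to\nu((y,1]):=\kappa(y^{-2}-1)^{\alpha/2},\qquad 0<y<1.
\]
(The image of $\nu$ under $y\mapsto y^2$ is the mean measure of the Poisson--Dirichlet law $\mathrm{PD}(\alpha/2,0)$ of \cite{PY}.) As $\nu$ has a density,
\[
p^2\,\PP(|X_{11}X_{21}|>t)\to\int_t^1\nu((t/y,1])\,\nu(dy)=\Lambda(t),
\]
and $\Lambda$ is continuous, with $\Lambda(0+)=\infty$ and $\Lambda(1-)=0$.

Let $A_{ij}=\{\max_k|X_{ik}X_{jk}|>t\}$. By \eqref{coord}, two of the products $|X_{1k}X_{2k}|$ exceed $t$ with probability $O(p^{-2})$, so Bonferroni's inequalities give $n^2\PP(A_{12})/2\to\lambda\Lambda(t)/2$. At most $t^{-2}$ coordinates of $\bm X_1$ exceed $t$ in absolute value. Hence $\PP(A_{12}\mid\bm X_1)\le t^{-2}\PP(|X_{21}|>t)\le C/p$, and $n^3\PP(A_{12}\cap A_{13})\le Cn^3/p^2\to0$. Lemma \ref{poisson} finishes the proof. \qed

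\subsection{Proof of Theorem \ref{frechet}}

For fixed $t>0$ we have $n^2H(t)\le n^2p\F(a_pt)^2\to0$, so $t_n\to0$. For fixed $R>0$,
\[
H(R/a_p)\ge p\,\PP(|\tilde\xi|>1/2)\,\PP(2R<|\xi|\le a_p)\to(2^\alpha-1)\F(2R)>0,
\]
so $a_pt_n\to\infty$. Lemma \ref{product} therefore applies at $t=t_n$. By \eqref{tn}, $\kappa^2n^2H(t_n)\le2<\kappa^2n^2H(st_n)$ for $s<1$. It follows that
\begin{equation}\label{Htn}
H(st_n)\sim\frac{2s^{-\alpha}}{\kappa^2n^2}\quad(s>0),\qquad \F(a_pt_n)=o(n^{-2}).
\end{equation}

Let $W_i=V_i/a_p$ and $\zeta_{ijk}=\tilde\xi_{ik}\tilde\xi_{jk}$. For fixed $\delta\in(0,1]$, write
\begin{equation}\label{decomp}
\rho_{ij}=\frac{c_n+J_{ij}+\Sigma_{ij}}{W_iW_j}+Q_{ij},
\end{equation}
where
\begin{gather*}
J_{ij}=\sum_k\zeta_{ijk}\one_{\{|\zeta_{ijk}|>\delta t_n\}},\qquad
\Sigma_{ij}=\sum_k\Big(\zeta_{ijk}\one_{\{|\zeta_{ijk}|\le\delta t_n\}}-\frac{c_n}p\Big),\\
Q_{ij}=\sum_kX_{ik}X_{jk}\one_{\{\max(|\xi_{ik}|,|\xi_{jk}|)>a_p\}}.
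\end{gather*}
We also split $\{1,\dots,p\}$ into two sets $\mathcal K'$ and $\mathcal K''$, each of size at least $p/3$.

\medskip
\emph{Step 1: The remainders.} We claim that, with $C$ independent of $\delta$ and $\ve>0$,
\begin{equation}\label{rem}
\limsup_n\PP\Big(\max_{i<j}\Big|\rho_{ij}-\frac{c_n+J_{ij}}{W_iW_j}\Big|>4\ve t_n\Big)\le C\ve^{-2}\delta^{1-\alpha/2}.
\end{equation}
The size of $\mathcal G=\{k:|\xi_{1k}|>a_p\}$ is binomial with mean at most one. Conditioning on $\bm\xi_1$ and using \eqref{coord}, \eqref{potter} and \eqref{Htn}, we obtain
\[
\PP\Big(\sum_{k\in\mathcal G}|X_{2k}|>\ve t_n\Big)\le C\,\EE\Big[|\mathcal G|\,\F\Big(\frac{\ve a_pt_n}{|\mathcal G|}\Big)\Big]+e^{-cp}
\le C\F(\ve a_pt_n)\,\EE|\mathcal G|^3+e^{-cp}=o(n^{-2}).
\]
The same holds with the two vectors exchanged, so $\PP(|Q_{12}|>2\ve t_n)=o(n^{-2})$.

Let $\Sigma'$ be the part of $\Sigma_{12}$ with $k\in\mathcal K'$. By the definition of $c_n$ and Lemma \ref{product}(c),
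\[
|\EE\Sigma'|\le t_nH(\delta t_n)=O(t_n/n^2),\qquad \mathrm{Var}(\Sigma')\le C\delta^{1-\alpha/2}t_n^2/n^2.
\]
Let $U_1,U_2$ be the variables of Lemma \ref{norms} built from the coordinates of $\bm\xi_1,\bm\xi_2$ in $\mathcal K''$. They have bounded second moments, and $U_1,U_2,\Sigma'$ are independent. Outside an event of probability $2e^{-cp}$ we have $1/(W_1W_2)\le U_1U_2$. Markov's inequality applied to $(\Sigma'U_1U_2)^2$ gives
\[
\limsup_n n^2\,\PP(|\Sigma'|>\ve t_nW_1W_2)\le C\ve^{-2}\delta^{1-\alpha/2}.
\]
The part with $k\in\mathcal K''$ is treated in the same way. A union bound over the pairs proves \eqref{rem}.

\medskip
\emph{Step 2: The large products.} Let $\mathcal B_k=\{|\zeta_{12k}|>\delta t_n\}$. These events are independent, and $p\,\PP(\mathcal B_1)=H(\delta t_n)$. For $\eta>0$, \eqref{Htn} gives
\[
\PP(|\tilde\xi_{11}|>\eta\mid\mathcal B_1)\le\frac{p\F(\eta a_p)\F(\delta a_pt_n)}{H(\delta t_n)}\to0,
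\]
and likewise for $\tilde\xi_{21}$. So, given $\mathcal B_1$, the first coordinates contribute $o_\PP(1)$ to $W_1^2$ and $W_2^2$. The other coordinates are independent of $\mathcal B_1$. By \eqref{Htn} and Lemma \ref{norms}(c), conditionally on $\mathcal B_1$,
\begin{equation}\label{cond}
\big(|\zeta_{121}|/t_n,\ W_1^2,\ W_2^2\big)\tod(\Pi,S_1,S_2).
\end{equation}
Here the three limits are independent, $\PP(\Pi>u)=(u/\delta)^{-\alpha}$ for $u\ge\delta$, and $S_1,S_2$ are copies of the variable $S$ of that lemma.

Fix $x>0$ and let $A_{ij}=\{|J_{ij}|>xt_nW_iW_j\}$. Since $\sum_{k\neq l}\PP(\mathcal B_k\cap\mathcal B_l)=O(n^{-4})$, \eqref{cond} gives
\[
\frac{n^2}2\PP(A_{12})\to\frac{\delta^{-\alpha}}{\kappa^2}\PP\big(\Pi>x\sqrt{S_1S_2}\big)
=\frac1{\kappa^2}\EE\Big[\max\big(\delta,x\sqrt{S_1S_2}\big)^{-\alpha}\Big]=:\ell_\delta(x).
\]
On $A_{12}\cap A_{13}$ there are $k,l$ with $|\zeta_{12k}|>\delta t_n$ and $|\zeta_{13l}|>\delta t_n$. Separating $k\ne l$ from $k=l$, we find
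\[
\PP(A_{12}\cap A_{13})\le H(\delta t_n)^2+H(\delta t_n)\F(\delta a_pt_n)=O(n^{-4}).
\]
By Lemma \ref{poisson},
\begin{equation}\label{Zdelta}
\max_{i<j}\frac{|J_{ij}|}{t_nW_iW_j}\tod Z_\delta,\qquad \PP(Z_\delta\le x)=e^{-\ell_\delta(x)}\quad(x>0).
\end{equation}
Since $\EE S^{-\alpha/2}=\kappa$, we have $\ell_\delta(x)\uparrow x^{-\alpha}$ as $\delta\downarrow0$. Thus $Z_\delta\tod Z$.

\medskip
\emph{Step 3: Proof of (i).} Let $V_{(1)}\le V_{(2)}$ be the two smallest norms. By Lemma \ref{lower},
\begin{equation}\label{drift}
M_n^*:=\max_{i<j}\frac{|c_n|}{W_iW_j}=\frac{d_nv_n}{V_{(1)}V_{(2)}}=d_n(1+o_\PP(1)).
\end{equation}
The same lemma gives $v_n/a_p^2\to0$, so $|c_n|=d_nv_n/a_p^2=o(t_n)$. By \eqref{cond},
\[
\limsup_n n^2\,\PP(J_{12}\ne0,\ W_1W_2\le\eta)\le C\delta^{-\alpha}\PP(S_1S_2\le\eta^2),
\]
which tends to zero with $\eta$. Hence the maximum of $|c_n|/(W_iW_j)$ over the pairs with $J_{ij}\ne0$ is $o_\PP(t_n)$. For real $u,v$, the numbers $|u+v|$ and $\max(|u|,|v|)$ differ by at most $\min(|u|,|v|)$. Therefore
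\[
\max_{i<j}\frac{|c_n+J_{ij}|}{t_nW_iW_j}=\max\Big(\max_{i<j}\frac{|J_{ij}|}{t_nW_iW_j},\ \frac{M_n^*}{t_n}\Big)+o_\PP(1)\tod\max(Z_\delta,d).
\]
Now let $\delta\downarrow0$ and use \eqref{rem}.

\medskip
\emph{Step 4: Proof of (ii).} By \eqref{drift} and Lemma \ref{lower}, it suffices to show that
\begin{equation}\label{goal}
M_n/M_n^*=1+o_\PP(1/\log n).
\end{equation}
With $\delta=1$, \eqref{rem} and \eqref{Zdelta} give $\max_{i<j}|\rho_{ij}-c_n/(W_iW_j)|=O_\PP(t_n)=o_\PP(d_n)$. Let $I=\{i:V_i^2\le2v_n\}$. Since $V_{(1)}^2/v_n\to1$ in probability, all pairs not contained in $I$ satisfy $|c_n|/(W_iW_j)\le(2^{-1/2}+o_\PP(1))d_n$. So with probability tending to one, both $M_n$ and $M_n^*$ are attained by pairs in $I$.

For large $n$ we have $2v_n<a_p^2$, so no coordinate of a vector indexed by $I$ is truncated. For $i,j\in I$ this means that
\[
\rho_{ij}=\frac{c_n+T_{ij}}{W_iW_j},\qquad T_{ij}=\sum_k\Big(\zeta_{ijk}-\frac{c_n}p\Big).
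\]
Put $u_n=|c_n|/(\log n)^2$. As $d_n\ge t_n$, Lemma \ref{lower} gives $u_n\ge t_n(\log n)^{-C_0}$ for some $C_0$. Let $T'$ be the part of $T_{12}$ with $k\in\mathcal K'$. Truncating the products at $t_n$, and using Chebyshev's inequality and Lemma \ref{product}(c), we get
\[
\PP(|T'|>u_n)\le H(t_n)+Ct_n^2H(t_n)/u_n^2\le Cn^{-2}(\log n)^{2C_0}.
\]
If $1\in I$, then $\sum_{k\in\mathcal K''}\xi_{1k}^2\le2v_n$. This last event is independent of $T'$. By Lemma \ref{norms}(a), its probability is at most $C_K(v_n/a_p^2)^K+e^{-cp}$ for every $K$. By Lemma \ref{lower}, it is therefore smaller than any negative power of $\log n$. Hence $\PP(|T'|>u_n,\ 1\in I)=o(n^{-2})$, and the same holds for the part with $k\in\mathcal K''$. With probability tending to one we thus have $|T_{ij}|\le2|c_n|/(\log n)^2$ for all distinct $i,j\in I$. This proves \eqref{goal}. \qed

\subsection{Proof of Proposition \ref{scales}}

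By Lemma \ref{lower}, $d_n\le|c_n|(\log n)^C$. By \eqref{Htn}, $\F(a_pt_n)=o(\F(n))$, so $t_n\ge n/a_p$.

If $\xi$ is symmetric, then $c_n=0$. If $\alpha<1$, Lemma \ref{product}(c) gives $|c_n|\le Ct_n/n^2$. If $\alpha=1$, then $|c_n|\le p(\EE|\tilde\xi|^r)^2\le Cpa_p^{-2r}$ for every $r\in(0,1)$. Hence $d_n\le p^{-1+o(1)}$, while $t_n\ge np^{-1+o(1)}$. So $d_n=o(t_n)$ when $\log p=O(\log n)$.

If $\alpha>1$, Lemma \ref{product}(c) gives $c_n=p(\EE\tilde\xi)^2+O(t_n/n^2)$. For $m\ne0$ we have $a_p\EE\tilde\xi\to m$, and (b) follows. For $m=0$, \eqref{karamata} gives $|\EE\tilde\xi|\le C/p$. Since $a_p=o(p)$, we get $|c_n|\le Ct_n/n$, which completes (a).

Assume \eqref{pareto}, so that $a(u)\sim(Au)^{1/\alpha}$. The formula for $p/v_n$ follows from \eqref{vn}. Uniformly in $y\ge t_n$ we have $p\F(a_py)\sim y^{-\alpha}$. Lemma \ref{product}(b) and integration by parts give
\[
H(t_n)\sim t_n^{-\alpha}\,\EE\big[|\tilde\xi|^\alpha;|\tilde\xi|>t_n\big]
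=t_n^{-\alpha}\Big(\int_{t_n}^1\alpha y^{\alpha-1}\F(a_py)\,dy+O(1/p)\Big)\sim\frac{t_n^{-\alpha}\log(t_n^{-\alpha})}p.
\]
By \eqref{Htn}, $t_n^{-\alpha}\log(t_n^{-\alpha})\sim2p/(\kappa n)^2$. Inverting this relation proves (c). \qed

\subsection{Proofs of Theorems \ref{power} and \ref{twosided}}

It is enough to argue along subsequences. If $n^2/p\to\lambda\in(0,\infty]$, then Theorems \ref{weibull} and \ref{critical}, together with $r_n\to0$, give $M_n/r_n\to\infty$ in probability. Both tests are then consistent, and $\gamma=0$. So assume that $p/n^2\to\infty$, that $t_n/r_n\to\tau\in[0,\infty]$, and that $d_n/t_n$ converges in $[0,\infty]$. We claim that
\begin{equation}\label{master}
M_n/r_n\tod\max(\tau Z,\Delta)\qquad\text{in }[0,\infty].
\end{equation}
For $\tau=\infty$ this is immediate from Theorem \ref{frechet}. Let $\tau<\infty$, and put $u=p/\log n\to\infty$. By \eqref{vn},
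\[
\frac p{v_nr_n}\sim\frac{2-\alpha}{2\alpha\,\Gamma(2-\alpha/2)^{2/\alpha}}\cdot\frac{u^{3/2}}{a(u)^2}.
\]
The right side is regularly varying in $u$ with index $3/2-2/\alpha$. For $\alpha=4/3$ under \eqref{pareto}, it tends to $\frac14(A\Gamma(4/3))^{-3/2}$. Parts (a) and (b) of Proposition \ref{scales} now give $d_n/r_n\to\Delta$. If $d_n/t_n\to d<\infty$, then $\Delta=\tau d$, and \eqref{master} follows from Theorem \ref{frechet}(i). Otherwise $\tau=0$ or $\Delta=\infty$, and it follows from Theorem \ref{frechet}(ii).

By \eqref{packing}, $P_n=4(\log n)(M_n^2/r_n^2-1)+\log\log n$. So for large $n$, $\phi_n=0$ implies $|M_n^2/r_n^2-1|\le(\log n)^{-1/2}$. When $\Delta\ne1$, the limit in \eqref{master} has no atom at $1$. This proves Theorem \ref{twosided}.

In the same way, $\PP(P_n>q_\beta)$ tends to $1$ if $\Delta>1$, and to $1-\exp(-\tau^\alpha)$ if $\Delta<1$. It remains to find $\tau$. With $\gamma_n=p/(n^{4/(2-\alpha)}\log n)$, Proposition \ref{scales}(c) gives
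\[
\Big(\frac{t_n}{r_n}\Big)^\alpha\sim\frac{\kappa^2}{2^{1+\alpha}}\gamma_n^{\alpha/2-1}h_n,\qquad
h_n=\frac{\log(p/n^2)}{\log n}=\frac{2\alpha}{2-\alpha}+\frac{\log\gamma_n+\log\log n}{\log n}.
\]
For $\gamma\in(0,\infty]$ this has the limit stated in Theorem \ref{power}. For $\gamma=0$ it diverges, because $h_n\ge\alpha/2$ when $\gamma_n\ge n^{-\alpha/2}$, and $h_n\ge1/\log n$ otherwise. \qed

\section{Technical results}\label{sec-tech}

The first lemma is a standard Poisson approximation.

\begin{lemma}[\cite{SB,AGG}]\label{poisson}
Let $A_{ij}=\{(\bm\xi_i,\bm\xi_j)\in\mathcal A_n\}$, where $\mathcal A_n$ is a Borel set invariant under exchange of the two vectors. If $n^2\PP(A_{12})/2\to\ell<\infty$ and $n^3\PP(A_{12}\cap A_{13})\to0$, then $\PP(\bigcup_{i<j}A_{ij})\to1-e^{-\ell}$.
\end{lemma}

\begin{lemma}\label{norms}
Let $Y_1,Y_2,\dots$ be i.i.d.\ with $\PP(|Y_1|>x)\ge c\F(x)$ for $x\ge1$. For $l\ge p/3$, put $N=(Y_1^2+\dots+Y_l^2)^{1/2}$ and $U=a_p/\max(N,1)$.

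{\rm(a)} $\PP(N\le1)\le e^{-cp}$, and $\EE U^K\le C_K$ for every $K>0$.

{\rm(b)} For $j=1,2$, every $s>0$ and every event $\mathcal A$,
\[
\EE[\F(sN)^j;\mathcal A]\le C\F(sa_p)^j\,\PP(\mathcal A)^{1/2}+e^{-cp}.
\]
In particular, for all $y>0$,
\begin{equation}\label{coord}
\PP(|X_{11}|>y)\le C\F(a_py)+e^{-cp},\qquad \PP(|X_{11}|>y,\ |X_{12}|>y)\le C\F(a_py)^2+e^{-cp}.
\end{equation}

{\rm(c)} Let the $Y_k$ be copies of $\xi$ and let $l=p-1$. Then $N^2/a_p^2\tod S$, where $S$ is positive and $\EE S^{-\alpha/2}=\kappa$. If $s=s_p$ satisfies $sa_p\to\infty$, then
\[
\EE\F(sN)=(\kappa+o(1))\F(sa_p)+O(e^{-cp}).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{norms}.}
For $x\ge1$ we have $\PP(N\le x)\le\PP(|Y_1|\le x)^l\le\exp(-cp\F(x))$. By \eqref{potter}, $p\F(a_p/u)\ge cu^{\alpha/2}$ for $1\le u\le a_p$. As $U\le a_p$, we get $\PP(U\ge u)\le\exp(-cu^{\alpha/2})$ for all $u\ge1$. This proves (a).

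On $\{N>1\}$, \eqref{potter} gives
\begin{equation}\label{dom}
\F(sN)=\F(sa_p/U)\le C(1+U^2)\F(sa_p).
\end{equation}
The Cauchy--Schwarz inequality yields (b). For \eqref{coord}, let $N$ be the norm of $(\xi_{13},\dots,\xi_{1p})$, and note that $|X_{1k}|>y$ implies $|\xi_{1k}|>yN$.

Karamata's Tauberian theorem \cite[Corollary 8.1.7]{BGT} gives
\begin{equation}\label{tauber}
1-\EE e^{-z\xi^2}\sim\Gamma(1-\alpha/2)\F(z^{-1/2})\qquad(z\downarrow0).
\end{equation}
Hence $N^2/a_p^2\tod S$, with $\EE e^{-zS}=\exp(-\Gamma(1-\alpha/2)z^{\alpha/2})$, and
\[
\EE S^{-\alpha/2}=\frac1{\Gamma(\alpha/2)}\int_0^\infty z^{\alpha/2-1}\,\EE e^{-zS}\,dz=\kappa.
\]
By the uniform convergence theorem, $\one_{\{N>1\}}\F(sN)/\F(sa_p)\tod S^{-\alpha/2}$. These variables are uniformly integrable by \eqref{dom} and (a), which proves (c). \qed

\begin{lemma}\label{small}
Fix $\ve>0$ and $K>0$. For every sufficiently small $\delta>0$ there is $C$ such that the following hold for large $p$.

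{\rm(a)} $\PP\big(\sum_k|X_{1k}X_{2k}|\one_{\{|X_{1k}X_{2k}|\le\delta\}}\ge\ve\big)\le Cp^{-K}$.

{\rm(b)} $\PP(V_1\ge Ta_p,\ \max_k|X_{1k}|\le\delta)\le CT^{-K}$ for all $T\ge1$.

{\rm(c)} $\PP\big(\big||\rho_{12}|-\max_k|X_{1k}X_{2k}|\big|>\ve\big)\le Cp^{-2}$ and $\PP(|\rho_{12}|>2\ve)\le C/p$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{small}.}
Let $l$ be a positive integer. If $0\le z_k\le\ve/(2l)$ and $\sum_kz_k\ge\ve$, then summing over one index at a time gives
\begin{equation}\label{sym}
\sum_{k_1,\dots,k_l\ \mathrm{distinct}}z_{k_1}\cdots z_{k_l}\ge(\ve/2)^l.
\end{equation}

(a) Choose $r$ with $\alpha/2<r<\min(\alpha,1)$. Build $N$ and $U$ from the last $p-l$ coordinates of $\bm\xi_1$. On $\{N>1\}$ we have $|X_{1k}|\le|X_{1k}|^r\le(U|\xi_{1k}|/a_p)^r$. Since $\EE|\xi|^r<\infty$, Lemma \ref{norms}(a) gives $\EE|X_{11}\cdots X_{1l}|\le Ca_p^{-rl}$. By \eqref{sym} and Markov's inequality, for $\delta\le\ve/(2l)$ the probability in (a) is at most $C(pa_p^{-2r})^l$. As $2r>\alpha$, it suffices to take $l$ large.

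(b) For $u\ge1$, put $z_k=\min(|\xi_{1k}|/(2ua_p),1)^2$. These variables are independent, and $p\,\EE z_1\le Cp\F(2ua_p)\le Cu^{-\alpha/2}$ by \eqref{karamata} and \eqref{potter}. On the event
\[
\{ua_p\le V_1<2ua_p,\ \max_k|X_{1k}|\le\delta\}
\]
we have $z_k\le\delta^2$ and $\sum z_k\ge1/4$. If $\delta^2\le1/(8l)$, then \eqref{sym} bounds the probability of this event by $Cu^{-l\alpha/2}$. Take $l\ge2K/\alpha$ and sum over $u=2^jT$, $j\ge0$.

(c) By \eqref{coord}, at least two of the products $|X_{1k}X_{2k}|$ exceed $\delta$ with probability $O(p^{-2})$. Outside this event and the event in (a), taken with $K=2$, all products other than the largest sum to less than $\ve$. This proves the first bound. The second follows since $\PP(\max_k|X_{1k}X_{2k}|>\ve)\le p\,\PP(|X_{11}|>\ve)^2\le C/p$. \qed

The next lemma adapts classical estimates for products of regularly varying variables \cite{Cline,DR} to truncated factors.

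\begin{lemma}\label{product}
Suppose $t=t_p\to0$ and $a_pt\to\infty$.

{\rm(a)} $\F(a_pt)=o(H(t))$.

{\rm(b)} $H(t)\sim p\,\EE[\F(a_pt/|\tilde\xi|);|\tilde\xi|>t]$, and $H(st)\sim s^{-\alpha}H(t)$ for each fixed $s>0$.

{\rm(c)} Uniformly in $\delta\in(0,1]$,
\[
p\,\EE[\zeta^2;|\zeta|\le\delta t]\le C\delta^{1-\alpha/2}t^2H(t).
\]
Also $p\,\EE[|\zeta|;|\zeta|\le t]\le CtH(t)$ if $\alpha<1$, and $p\,\EE[|\zeta|;|\zeta|>t]\le CtH(t)$ if $\alpha>1$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{product}.}
For every fixed integer $l$,
\[
H(t)\ge\sum_{j=1}^lp\,\PP(2^{-j}<|\tilde\xi|\le2^{1-j})\,\PP(|\tilde\xi|>2^jt)\sim l(1-2^{-\alpha})\F(a_pt).
\]
This proves (a). Write $\zeta=\tilde\xi\tilde\xi'$ and, for $s>0$, put $H_s^*=p\,\EE[\F(sa_pt/|\tilde\xi|);|\tilde\xi|>t]$. Conditioning on $\tilde\xi$ and using $p\F(a_p)\le1$, we have
\[
H_s^*-\F(a_pt)\le p\,\PP(|\zeta|>st,\ |\tilde\xi|>t)\le H_s^*.
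\]
The event $\{|\zeta|>st,\ |\tilde\xi|\le t\}$ forces $|\tilde\xi'|>s$, so it is empty for $s\ge1$. For $s<1$ and $q>\alpha$, \eqref{potter} and \eqref{karamata} give
\begin{align*}
p\,\PP(|\zeta|>st,\ |\tilde\xi|\le t)&\le p\,\EE\big[\F(sa_pt/|\tilde\xi'|);|\tilde\xi'|>s\big]\\
&\le Cs^{-q}\F(a_pt)\,p\,\EE|\tilde\xi'|^q\le Cs^{-q}\F(a_pt).
\end{align*}
By (a), it follows that $H(st)=H_s^*+o(H(t))$ for fixed $s$. Since $a_pt/|\tilde\xi|\ge a_pt\to\infty$, we also have $H_s^*\sim s^{-\alpha}H_1^*$. This proves (b).

Applying \eqref{potter} to $H_s^*$, we obtain from the same bounds, for $0<r<\alpha<q$,
\[
H(st)\le Cs^{-q}H(t)\quad(s\le1),\qquad H(st)\le Cs^{-r}H(t)\quad(s\ge1).
\]
The three quantities in (c) are bounded, respectively, by
\[
2t^2\int_0^\delta sH(st)\,ds,\qquad t\int_0^1H(st)\,ds,\qquad tH(t)+t\int_1^\infty H(st)\,ds.
\]
Take $q=1+\alpha/2$ in the first, $q<1$ in the second and $r>1$ in the third. \qed

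Sharp lower tail estimates for sums of non-negative variables are due to Jain and Pruitt \cite{JainPruitt}. We derive the form that we need by exponential tilting and the classical smoothing proof of the local limit theorem \cite[Chapter 10]{Breiman}.

\begin{lemma}\label{lower}
Under \eqref{growth},
\begin{equation}\label{vn}
v_n\sim\frac\alpha{2-\alpha}\,\Gamma(2-\alpha/2)^{2/\alpha}\,(\log n)\,a(p/\log n)^2,
\end{equation}
and $a_p^2/v_n=(\log n)^{2/\alpha-1+o(1)}$. Moreover, $V_{(1)}^2/v_n\to1$ in probability, and
\[
\frac{2\alpha\log n}{2-\alpha}\Big(\frac{v_n}{V_{(1)}V_{(2)}}-1\Big)\tod-\log\big(E_1(E_1+E_2)\big).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lower}.}
\emph{Step 1: Tilting.} Let $\omega=\alpha/2$ and $\psi(s)=-\log\EE e^{-s\xi^2}$. Start from \eqref{tauber} and apply the monotone density theorem twice to the Laplace transform. This gives, as $s\downarrow0$,
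\[
\psi(s)\sim\Gamma(1-\omega)\F(s^{-1/2}),\qquad s\psi'(s)\sim\omega\psi(s),\qquad -s^2\psi''(s)\sim\omega(1-\omega)\psi(s).
\]
The function $\psi(s)-s\psi'(s)$ is continuous and strictly increasing, and it vanishes at $0+$. By \eqref{growth}, we can choose $s=s_n\to0$ such that
\[
p\big(\psi(s)-s\psi'(s)\big)=\log n-\tfrac12\log(2\pi\omega\log n).
\]
Put $v=p\psi'(s)$ and $\sigma^2=-ps^2\psi''(s)$. Then $p\psi(s)\sim(\log n)/(1-\omega)$, and hence
\begin{equation}\label{saddle}
sv\sim\frac{\alpha\log n}{2-\alpha},\qquad\sigma^2\sim\omega\log n,\qquad s^{-1}\sim\Gamma(2-\omega)^{2/\alpha}a(p/\log n)^2.
\end{equation}
Define $\QQ$ by $d\QQ/d\PP=\exp(p\psi(s)-sV_1^2)$. Under $\QQ$ the variables $w_k=s\xi_{1k}^2$ are i.i.d., and $T=s(V_1^2-v)$ has mean $0$ and variance $\sigma^2$. For real $x$,
\begin{equation}\label{tilt}
n\,\PP(V_1^2\le v+x/s)=\sqrt{2\pi\omega\log n}\ \EE_\QQ[e^T;T\le x].
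\end{equation}

\emph{Step 2: A local limit theorem.} Since $w^3e^{-w}\le C(1-e^{-w})$ for $w\ge0$, we have $p\,\EE_\QQ w_1^3\le Cp\psi(s)=O(\sigma^2)$. By Lyapunov's theorem, $T/\sigma$ is asymptotically standard normal under $\QQ$. For fixed $K\ge1$ and $|u|\le K$,
\begin{align*}
1-|\EE_\QQ e^{iuw_1}|^2&=\EE_\QQ\big[1-\cos(u(w_1-w_2))\big]\\
&\ge c_Ku^2\,\QQ\Big(w_2\le\frac1{4K}\Big)\QQ\Big(\frac1{2K}<w_1\le\frac1K\Big)\ge c_K'u^2\psi(s),
\end{align*}
where the last step uses regular variation. So $|\EE_\QQ e^{iuT}|\le\exp(-c_K''\sigma^2u^2)$ for $|u|\le K$.

Let $f$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence now give
\[
\sqrt{2\pi}\,\sigma\,\EE_\QQ f(T)\to\int f(y)\,dy,\qquad\sup_y\sigma|\EE_\QQ f(T-y)|\le C_f.
\]
The function $f_0(y)=(\sin^2y+\sin^2(\pi y))/y^2$, extended continuously at $0$, is of this kind and is strictly positive. Apply the first relation to $f_0(y)e^{izy}$ for each real $z$. By L\'evy's continuity theorem, the measures $\sqrt{2\pi}\,\sigma f_0(y)\QQ(T\in dy)$ converge weakly to $f_0(y)\,dy$. Hence, for $R>|x|$,
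\[
\sqrt{2\pi}\,\sigma\,\EE_\QQ[e^T;-R\le T\le x]\to e^x-e^{-R}.
\]
The second relation, with $f=f_0$, gives $\sigma\QQ(y\le T\le y+1)\le C$ for all $y$. Thus $\sigma\EE_\QQ[e^T;T<-R]\le Ce^{-R}$. Letting $R\to\infty$ and using \eqref{tilt}, we conclude that
\begin{equation}\label{minlaw}
n\,\PP(V_1^2\le v+x/s)\to e^x\qquad(x\in\mathbb R).
\end{equation}

\emph{Step 3: Order statistics.} By \eqref{minlaw}, $s(v_n-v)\to0$. So \eqref{vn} follows from \eqref{saddle}, and the estimate of $a_p^2/v_n$ follows from Potter's bounds for the function $a$. Since the $V_i$ are i.i.d., \eqref{minlaw} also shows that the points $s(V_i^2-v_n)$ converge to a Poisson process on $[-\infty,\infty)$ with intensity $e^x\,dx$. In particular,
\[
\big(s(V_{(1)}^2-v_n),\ s(V_{(2)}^2-v_n)\big)\tod\big(\log E_1,\ \log(E_1+E_2)\big).
\]
As $sv_n\sim\alpha(\log n)/(2-\alpha)\to\infty$, we get $V_{(1)}^2/v_n\to1$ in probability, and
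\[
2sv_n\Big(\frac{v_n}{V_{(1)}V_{(2)}}-1\Big)=-s(V_{(1)}^2-v_n)-s(V_{(2)}^2-v_n)+o_\PP(1).
\]
The last assertion follows. \qed

\end{document}
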